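\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\comb}{\mathsf{comb}}
\newcommand{\CR}{\mathsf{cr}}
\newcommand{\relu}{\mathsf{ReLU}}
\newcommand{\sat}{\mathsf{sat}}
\newcommand{\out}{\mathsf{out}}

\begin{document}

\title[On the speed of graph neural networks]{On the speed of graph neural networks and the role of transcendental weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Khalife and Basu showed that a Graph Neural Network (GNN) of bounded size with piecewise polynomial activations fails, for any given number $I$ of iterations, to distinguish the roots of some two non-isomorphic trees of depth two. We ask how large these trees have to be or, equivalently, how many iterations such a GNN needs on trees with $n$ vertices. The answer is governed by the transcendence degree $\tau$ of the field generated by the weights. For ReLU activations there is always a colliding pair with $O(I^{2\tau+4}\log^2 I)$ vertices, and for every $\tau$ we construct a GNN for which this is optimal up to logarithmic factors. The optimal number of iterations is therefore $n^{1/(2\tau+4)+o(1)}$: each additional algebraically independent weight gives a polynomial speedup. When the pieces of the combination function have degree $\delta\ge2$, the optimal number of iterations is $(\log_\delta n)/(2\tau+2)$, up to a factor arbitrarily close to one. Both results extend to two rounds of color refinement on arbitrary graphs, with $n^2$ in place of $n$. The constructions rely on a code for multisets obtained from the Frobenius map of an Artin--Schreier extension.
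\end{abstract}

\maketitle

\section{Introduction}

Graph Neural Networks (GNNs) are a standard tool for learning from relational data, and a basic measure of their expressivity is which vertices they can tell apart. The benchmark is the color refinement algorithm. No GNN separates vertices that color refinement leaves together, and a GNN whose size may grow with the input can separate all the others \cite{morris,xu}. Grohe \cite{grohe} asked what remains of this equivalence for \emph{bounded} GNNs, whose neural network is fixed once and for all.

The answer depends on the activation function. Aamand et al.\ \cite{aamand} proved size lower bounds for Rectified Linear Unit (ReLU) activations. Khalife and Basu \cite{kb} proved that for every bounded GNN with piecewise polynomial activations and every $I$, the roots of some two non-isomorphic trees of depth two have equal embeddings during the first $I$ iterations. They also deduced from the Lindemann--Weierstrass theorem that a single sigmoid neuron has no such collisions. Analytic non-polynomial activations match color refinement on all graphs when the weights are generic \cite{amir,bravo}. For the sigmoid and its relatives, integer weights suffice under Schanuel's conjecture \cite{kl}.

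The colliding trees of \cite{kb} depend on $I$. In fact, Rosenbluth and Grohe \cite{rg} showed that a bounded ReLU GNN with rational weights, which is told the size of the graph, catches up with color refinement after polynomially many iterations. The weakness of piecewise polynomial activations is thus a matter of time, and this leads to our question. \emph{How large are the smallest trees that collide for $I$ iterations? Equivalently, how long must a bounded GNN run to separate all trees of depth two with at most $n$ vertices?}

In this article we show that the answer is controlled by an arithmetic invariant of the network, the transcendence degree $\tau$ of the field generated by its weights. For ReLU activations, $n^{1/(2\tau+4)}$ iterations are necessary and sufficient, up to logarithmic factors (Theorems \ref{thm:lower} and \ref{thm:relu}). The best exponent is $1/4$ with rational weights, and it stays $1/4$ with algebraic weights, however large the network. It becomes $1/6$ if $\pi$ is allowed as a weight, and it tends to $0$ as algebraically independent weights are added. If the pieces of the combination function have degree $\delta\geq 2$, the number of iterations is logarithmic, and $\tau$ determines the leading constant (Theorems \ref{thm:lower} and \ref{thm:delta}). The same laws hold for two rounds of color refinement on arbitrary graphs, with $n^2$ in place of $n$. The breakpoints of the activation are essential: with a single polynomial piece, the gain is limited whatever the weights (Theorem \ref{thm:poly}). As in \cite{kb}, arithmetic is exact, and our upper bounds concern two rounds of color refinement only.

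Our lower bound sharpens the pigeonhole argument of \cite{kb}, where the embeddings are placed in a finitely generated additive group. It is also related to the work of Rosenbluth \cite{rosenbluth}, who showed that a ReLU GNN with rational weights and a fixed number of iterations produces polynomially many embeddings, whereas two rounds of color refinement produce exponentially many colors. Most of our effort goes into the converse: one fixed network can use essentially all the room left by the counting argument, without a single collision. Known hierarchies of recurrent networks with real weights are based on the Kolmogorov complexity of the weights \cite{bgs,cs}. Ours has a different source. The lower bounds hold whatever the digits of the weights encode, and every level is attained with computable weights.

Section \ref{sec:statements} contains the definitions and the statements, and Section \ref{sec:overview} outlines the arguments. The lower bounds are proved in Section \ref{sec:lower}, and the upper bounds in Sections \ref{sec:code} and \ref{sec:upper}.

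\section{Formal statement of results}\label{sec:statements}

Graphs are finite, simple, undirected and unicolored, and $N(v)$ is the set of neighbors of $v$. Following \cite{kb}, $T[k_1,\dots,k_m]$ is the tree whose root has $m$ children, the $i$-th of which has $k_i-1$ children, all leaves. It has $1+\sum_i k_i$ vertices. For a polynomial $P$, we write $\|P\|$ for the sum of the absolute values of its coefficients, so that $\|PQ\|\le\|P\|\|Q\|$. Throughout, $F$ is a subfield of $\R$ of finite transcendence degree $\tau$. This means that $\tau$ is the largest number of elements of $F$ that are algebraically independent over $\Q$. In bounds on numbers of iterations, implied constants may depend on the GNN.

\begin{definition}[Color refinement]
Let $\CR^0$ be constant, and let
\[
\CR^{t+1}(G,v)=\big(\CR^t(G,v),\{\{\CR^t(G,w):w\in N(v)\}\}\big),
\]
where double brackets denote a multiset. In particular, knowing $\CR^2(G,v)$ is equivalent to knowing the multiset of the degrees of the neighbors of $v$.
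\end{definition}

\begin{definition}[GNN]
A GNN of dimension $\ell$ is given by a function $\comb:\R^{2\ell}\to\R^\ell$ computed by a feedforward neural network with an affine output layer. Biases are counted among its weights. Its embeddings are
\[
\xi^0(G,v)=e_1,\qquad \xi^{t+1}(G,v)=\comb\Big(\xi^t(G,v),\sum_{w\in N(v)}\xi^t(G,w)\Big),
\]
where $e_i$ denotes the $i$-th canonical vector.
\end{definition}

\begin{remark}\label{rem:model}
This is the model of \cite{kb} with a palette of $\ell$ colors, run on graphs that use only the first color. Our lower bounds hold for every $\ell\ge1$, and our constructions use a fixed $\ell>1$. By a linear change of coordinates, any nonzero rational vector can replace $e_1$. We use this to run several GNNs side by side as a single one.
\end{remark}

\begin{definition}[Type]
Let $\delta\ge1$ be an integer. A GNN has \emph{type $(\delta,F)$} if there are finitely many polynomial maps of degree at most $\delta$ with coefficients in $F$, called \emph{pieces}, such that $\comb$ agrees at each point with one of them.
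\end{definition}

A ReLU GNN with weights in $F$ has type $(1,F)$. Every GNN with a piecewise polynomial activation has type $(\delta,F)$ for some $\delta$, where $F$ is generated by the weights and the coefficients of the activation.

\begin{definition}[Separation times]
We consider two classes of pairs $(G,v)$, and attach an exponent $\kappa$ to each:
\begin{itemize}
\item \emph{trees} ($\kappa=1/2$): $G$ is a tree of depth two with root $v$;
\item \emph{graphs} ($\kappa=1$): $G$ is any graph and $v$ any of its vertices.
\end{itemize}
Fix a class and a GNN. An \emph{$n$-instance} consists of two members $(G,v)$ and $(G',v')$ of the class, with at most $n$ vertices each, such that $\CR^2(G,v)\ne\CR^2(G',v')$. It is \emph{separated at time $t$} if $\xi^t(G,v)\neq\xi^t(G',v')$. We define
\begin{itemize}
\item $I(n)$ as the least $I$ such that every $n$-instance is separated at some time $t\le I$;
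\item $J(n)$ as the least $t$ such that all $n$-instances are separated at time $t$.
\end{itemize}
These may be infinite, and $I(n)\le J(n)$.
\end{definition}

The quantity $I(n)$ corresponds to the collisions of \cite{kb}, while $J(n)$ is the relevant one if only the last embedding is read. The following two results were known.

\begin{theorem}[\cite{kb}]
For every GNN with a piecewise polynomial activation, $I(n)\to\infty$ on trees.
\end{theorem}

\begin{theorem}[special case of \cite{rg}]
There is a ReLU GNN with rational weights which, when the number $n$ of vertices is included in the initial embeddings, computes an encoding of $\CR^2(G,v)$ at each vertex within $n^{O(1)}$ iterations.
\end{theorem}

We prove the following. Theorems \ref{thm:lower}, \ref{thm:relu} and \ref{thm:delta} apply to both classes, and our GNNs are not told $n$.

\begin{theorem}\label{thm:lower}
Consider any GNN of type $(\delta,F)$. If $\delta=1$, then
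\[
I(n)=\Omega\Big(\big(n^\kappa/\log n\big)^{\frac1{\tau+2}}\Big)
\qquad\text{and}\qquad
J(n)=\Omega\Big(\big(n^\kappa/\log n\big)^{\frac1{\tau+1}}\Big).
\]
If $\delta\ge2$, then $J(n)\ge I(n)\ge\frac{\kappa}{\tau+1}\log_\delta n-O(\log\log n)$.
\end{theorem}

In particular, for a ReLU GNN and $I\ge2$, some two non-isomorphic trees of depth two with $O(I^{2\tau+4}\log^2I)$ vertices collide for $I$ iterations.

\begin{theorem}\label{thm:relu}
There is an absolute constant $C$ with the following property. For every $F$ there is a ReLU GNN with weights in $F$, at most $C(\tau+1)$ of them nonzero, such that
\[
I(n)=O\big(n^{\frac\kappa{\tau+2}}\log^Cn\big)
\qquad\text{and}\qquad
J(n)=O\big(n^{\frac\kappa{\tau+1}}\log^Cn\big).
\]
\end{theorem}

\begin{theorem}\label{thm:delta}
For every $F$, every $\delta\ge2$ and every $\varepsilon>0$, there is a GNN of type $(\delta,F)$, with weights in $F$ and activation $\sigma_\delta(x)=\relu(x)+\relu(x)^\delta$, such that for all large $n$,
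\[
I(n)\le J(n)\le(1+\varepsilon)\,\frac{\kappa}{\tau+1}\log_\delta n .
\]
\end{theorem}

\begin{theorem}\label{thm:poly}
Suppose that $\comb$ is a single polynomial map of degree at most $\delta$, with arbitrary real coefficients. On trees, $I(n)=\Omega(n^{1/4}/\sqrt{\log n})$ if $\delta=1$, and $I(n)\ge\frac14\log_\delta n-O(\log\log n)$ if $\delta\ge2$.
\end{theorem}

\begin{remark}
A network with $P$ nonzero weights has $\tau\le P$. Theorems \ref{thm:lower} and \ref{thm:relu} therefore have a consequence that mentions no number theory: for large fixed $P$, the fastest ReLU GNNs with $P$ real weights take $n^{\Theta(1/P)}$ iterations.
\end{remark}

\begin{remark}
Our constructions use rational numbers and any algebraically independent $\theta_1,\dots,\theta_\tau\in F\cap(0,1)$. Random numbers are almost surely algebraically independent. By the Lindemann--Weierstrass theorem, so are $e^{-\sqrt2},e^{-\sqrt3},e^{-\sqrt5},\dots$, with one term for each prime. Conversely, speed certifies independence. For instance, $e$ and $\pi$ are algebraically independent if and only if some ReLU GNN with weights in $\Q(e,\pi)$ has $I(n)=O(n^{1/7})$ on trees.
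\end{remark}

\section{Overview of the proofs}\label{sec:overview}

Put $d_t=1+\delta+\dots+\delta^t$. After $t$ iterations, a coordinate of an embedding is essentially a polynomial of degree $O(d_t)$ in $\tau$ transcendental numbers, whose coefficients are integers of $O(d_t\log n)$ bits (Lemmas \ref{lem:count} and \ref{lem:embed}). One may picture an array of bits with $\tau+1$ dimensions, each of length about $d_t$. When $\delta=1$, keeping all the past embeddings adds one more dimension. Since $\CR^2$ carries $\Omega(n^\kappa)$ bits (Lemma \ref{lem:colors}), Theorem \ref{thm:lower} follows.

For the upper bounds, each vertex sends an array that depends on its degree $k$, and the sum of the arrays must determine the multiset of degrees. There are two difficulties. First, for trees the array has only about $\sqrt n$ cells, so the $n$ possible degrees cannot have one cell each. However, a given tree has only $O(\sqrt n)$ distinct degrees, and Vandermonde vectors over a finite field can exploit this, as in BCH codes. Second, a vertex has far less time than there are cells. Its array must therefore be a product of a few simple factors. We use
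\[
\prod_b\big(1+f_k(z+b)\,Y_b\big)^E ,
\]
where the coefficients of the polynomial $f_k$ encode $k$, and $z$ is a large integer. In the field $\mathbb F_p[Z]/(Z^p-Z-1)$, the shift $Z\mapsto Z+1$ is the $p$-th power map. As a result, this short product contains a very long Vandermonde vector (Lemma \ref{lem:frobenius}). Replacing the $Y_b$ by powers of $1/2$ and of the $\theta_i$ loses no information (Lemma \ref{lem:pack}). The idea of realizing a Frobenius map as a substitution comes from the folded Reed--Solomon codes of Guruswami and Rudra \cite{gr}, and its additive form is also known in coding theory.

It remains to evaluate the product with one GNN for all $n$. We describe the computation as a program (Lemmas \ref{lem:compile} and \ref{lem:read}) that tries larger and larger parameters. Its control uses the stack encoding of Siegelmann and Sontag \cite{ss}, which was applied to GNNs in \cite{rg}.

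\section{Collisions on small graphs}\label{sec:lower}

The first lemma is a form of the usual size estimates in finitely generated fields; see \cite{lang}.

\begin{lemma}\label{lem:count}
Let $A\subset F$ be a finite set containing $0$ and $1$. For positive integers $d$ and $H$, let $V(d,H)$ be the set of sums of at most $H$ products of at most $d$ elements of $A$. Then $\log|V(d,H)|=O\big(d^\tau(d+\log H)\big)$, with a constant depending only on $A$.
\end{lemma}

\begin{proof}
Let $\theta$ be a transcendence basis of $\Q(A)$. It has at most $\tau$ elements. Let $\omega_1=1,\omega_2,\dots,\omega_r$ be a basis of $\Q(A)$ over $\Q(\theta)$. Clearing denominators, we find a nonzero $D\in\Z[\theta]$ and integer polynomials $M^a_{ij}$ such that
\[
Da\,\omega_i=\sum_{j=1}^rM^a_{ij}(\theta)\,\omega_j\qquad(a\in A,\ 1\le i\le r).
\]
Let the integer $M\ge2$ bound all the degrees of the $M^a_{ij}$ and all the sums $\sum_j\|M^a_{ij}\|$. By induction on $d$, for any $a_1,\dots,a_d\in A$ we have
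\[
D^da_1\cdots a_d=\sum_jR_j(\theta)\,\omega_j
\]
with integer polynomials $R_j$ of degree at most $Md$ such that $\sum_j\|R_j\|\le M^d$. Shorter products can be padded with ones. Hence, for $x\in V(d,H)$, the number $D^dx$ is specified by at most $r(Md+1)^\tau$ integers of absolute value at most $HM^d$.
\end{proof}

\begin{lemma}\label{lem:embed}
For every GNN of type $(\delta,F)$ there is a constant $C$ such that, for all $t\ge0$ and $n\ge2$, the embedding $\xi^t$ takes at most $\exp(Cd_t^{\tau+1}\log n)$ values on graphs with at most $n$ vertices.
\end{lemma}

\begin{proof}
Let $A$ consist of $0$, $1$ and the coefficients of the pieces. Let $\beta\ge1$ be an integer bounding the number of monomials in any coordinate of a piece, and put $H_t=(\beta n^\delta)^{d_t}$. We claim that all coordinates of $\xi^t$ lie in $V(d_t,H_t)$. This is clear for $t=0$. If it holds for $t$, the inputs of $\comb$ lie in $V(d_t,nH_t)$. Whichever piece applies, the outputs then lie in
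\[
V\big(1+\delta d_t,\ \beta(nH_t)^\delta\big)=V(d_{t+1},H_{t+1}).
\]
This proves the claim. Now apply Lemma \ref{lem:count} to each of the $\ell$ coordinates.
\end{proof}

\begin{lemma}\label{lem:colors}
In each class, $\CR^2$ takes $2^{\Omega(n^\kappa)}$ values on the members with at most $n$ vertices.
\end{lemma}

\begin{proof}
For trees, let $r=\lfloor\sqrt n\rfloor$ and let $\{k_1,\dots,k_m\}$ range over the nonempty subsets of $\{2,\dots,r\}$. The trees $T[k_1,\dots,k_m]$ have at most $r(r+1)/2\le n$ vertices, and their roots have distinct colors.

For graphs the bound is in \cite{rosenbluth}, and it can be seen as follows. Let $r=\lfloor(n-1)/2\rfloor$. Take vertices $a_1,\dots,a_r,b_1,\dots,b_r$, join $a_i$ to $b_1,\dots,b_i$, and join a new vertex $v$ to any subset of the $a_i$. A neighbor $a_i$ of $v$ has degree $i+1$, so the $2^r$ subsets give distinct colors to $v$.
\end{proof}

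\begin{proof}[Proof of Theorem \ref{thm:lower}]
Choose one member of the class for each color counted in Lemma \ref{lem:colors}. If $I(n)$ is finite, their sequences $(\xi^0,\dots,\xi^{I(n)})$ are distinct. If $J(n)$ is finite, so are their embeddings $\xi^{J(n)}$. Lemma \ref{lem:embed} gives, respectively,
\[
\sum_{t\le I(n)}d_t^{\tau+1}=\Omega(n^\kappa/\log n)
\qquad\text{and}\qquad
d_{J(n)}^{\tau+1}=\Omega(n^\kappa/\log n).
\]
If $\delta=1$, then $d_t=t+1$ and the sum is at most $(I(n)+1)^{\tau+2}$. If $\delta\ge2$, the sum is $O(\delta^{(\tau+1)I(n)})$. The stated bounds follow.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:poly}]
We reduce to the classical pigeonhole argument for equal power sums (the Prouhet--Tarry--Escott problem). For $T[k_1,\dots,k_m]$ and $j\ge0$, let $\pi_j=\sum_ik_i^j$. Give weight $1$ to $k_i$ and weight $j+1$ to $\pi_j$. We claim that at time $t$ the embedding of the root is a polynomial in the $\pi_j$, and the embeddings of the $i$-th child and of its leaves are polynomials in $k_i$ and the $\pi_j$. Moreover, these three polynomial maps do not depend on $i$ or on the tree, and have weighted degree at most $d_t-1$.

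This holds for $t=0$. Summing over the children of the root replaces $k_i^j$ by $\pi_j$, and summing over the leaves of a child multiplies by $k_i-1$. So the inputs of $\comb$ have weighted degree at most $d_t$, and its outputs at most $\delta d_t=d_{t+1}-1$. This proves the claim.

Up to time $I$, the embeddings of the root thus depend only on fewer than $d_I$ positive integers $\pi_j\le n^{d_I}$. Lemma \ref{lem:colors} gives $d_{I(n)}^2\log n=\Omega(\sqrt n)$, which implies both bounds.
\end{proof}

\section{A code for multisets of degrees}\label{sec:code}

In this section we fix a prime $p$ and positive integers $L\ge2$, $\lambda$, $B$, $E$, $\Lambda$ such that $\lambda$ divides $L$ and
\begin{equation}\label{eq:param}
\max(2^\lambda,L)\le p\le E+1\le\Lambda,\qquad B\le\Lambda .
\end{equation}
Let $N=2^{L-1}$, and let $g:\{0,\dots,N\}\to\{0,1\}^L$ be any injection. Cut the word $g(k)$ into blocks of $\lambda$ bits, and let $f_k\in\Z[Z]$ be the polynomial of degree less than $L/\lambda$ whose coefficients are these blocks, read as integers. The $f_k$ have degree less than $p$ and are distinct modulo $p$. The coefficients of each $f_k$ are nonnegative, with sum less than $2^L$. Put $z=2^{\Lambda^5}$ and
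\[
\Phi_k(Y_0,\dots,Y_{B-1})=\prod_{b=0}^{B-1}\big(1+f_k(z+b)\,Y_b\big)^E .
\]
We call a vector $c=(c_0,\dots,c_N)\in\Z^{N+1}$ \emph{light} if it is nonzero, has at most $p^B$ nonzero entries, and satisfies $\sum_k|c_k|\le2^L$. We write $\Phi^c=\sum_kc_k\Phi_k$.

\begin{lemma}\label{lem:frobenius}
If $c$ is light, then $\Phi^c\ne0$ and $\|\Phi^c\|<2^{\Lambda^9}$.
\end{lemma}

\begin{proof}
We have $1+f_k(z+b)\le2^L(2z)^L=2^{(\Lambda^5+2)L}$. Therefore
\[
\log_2\|\Phi^c\|\le L+(\Lambda^5+2)LBE\le(\Lambda^5+2)\Lambda^3<\Lambda^9 .
\]

To prove that $\Phi^c\neq0$, we divide $c$ by the greatest common divisor of its entries, so that $c\not\equiv0\pmod p$. For $\mu\in\{0,\dots,p-1\}^B$, let
\[
Q_\mu(Z)=\sum_kc_k\prod_{b=0}^{B-1}f_k(Z+b)^{\mu_b}\in\Z[Z].
\]
The coefficient of $Y^\mu$ in $\Phi^c$ is $Q_\mu(z)\prod_b\binom E{\mu_b}$, and the binomial coefficients are nonzero because $\mu_b\le E$. So it suffices to find $\mu$ with $Q_\mu(z)\ne0$.

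The Artin--Schreier polynomial $Z^p-Z-1$ is irreducible over $\mathbb F_p$. Let $\alpha$ be a root of it in an extension field. As $\alpha$ has degree $p$, the elements $\beta_k=f_k(\alpha)$ are distinct. From $\alpha^p=\alpha+1$ we get $\alpha^{p^b}=\alpha+b$, and hence $f_k(\alpha+b)=\beta_k^{p^b}$. Thus
\[
Q_\mu(\alpha)=\sum_kc_k\,\beta_k^{\,\mu_0+\mu_1p+\dots+\mu_{B-1}p^{B-1}} .
\]
As $\mu$ varies, the exponent takes all the values $0,\dots,p^B-1$. At least one and at most $p^B$ of the $c_k$ are nonzero modulo $p$. Since a Vandermonde matrix with distinct nodes is invertible, some $Q_\mu(\alpha)$ is nonzero. In particular, $Q_\mu\neq0$ in $\Z[Z]$.

Finally, $\|f_k(Z+b)\|=f_k(1+b)\le(2B)^L\le2^{LB}$, so that
\[
\|Q_\mu\|\le2^{L+LB^2(p-1)}\le2^{\Lambda^4}<z .
\]
A nonzero integer root of $Q_\mu$ divides its lowest nonzero coefficient. Hence $Q_\mu(z)\ne0$.
\end{proof}

From now on, fix algebraically independent $\theta_1,\dots,\theta_\tau\in F\cap(0,1)$. They can be obtained by multiplying the elements of a transcendence basis by rationals. Put $\theta_0=2^{-\Lambda^9}$. Given a positive integer $h$ with $(\tau+1)h\le B$, define
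\begin{equation}\label{eq:y}
y_{ih+r}=\theta_i^{\Lambda^r}\qquad(0\le i\le\tau,\ 0\le r<h).
\end{equation}
The remaining indices $b$, with $(\tau+1)h\le b<B$, are called \emph{free}. There may be none.

\begin{lemma}\label{lem:pack}
If $c$ is light, one can choose $y_b\in\{0,\dots,E\}$ for the free indices $b$ so that $\Phi^c(y_0,\dots,y_{B-1})\ne0$.
\end{lemma}

\begin{proof}
The polynomial $\Phi^c$ has degree at most $E<\Lambda$ in each variable. So the substitution $Y_{ih+r}=X_i^{\Lambda^r}$ sends its monomials to distinct monomials. Regard the result as a polynomial in $X_1,\dots,X_\tau$ and the free $Y_b$, with coefficients in $\Z[X_0]$. By Lemma \ref{lem:frobenius}, some coefficient is nonzero and has norm less than $2^{\Lambda^9}$. It does not vanish at $\theta_0$, because the denominator of a rational root divides the leading coefficient.

Setting $X_0=\theta_0$ therefore leaves a nonzero polynomial over $\Q$. By algebraic independence, it stays nonzero when we set $X_i=\theta_i$ for $1\le i\le\tau$. What remains has degree at most $E$ in each free variable, so it cannot vanish for all choices of these variables in $\{0,\dots,E\}$.
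\end{proof}

\section{Separation with algebraically independent weights}\label{sec:upper}

Let $\sat(x)=\relu(x)-\relu(x-1)$ be the projection of $\R$ onto $[0,1]$.

\begin{definition}[Program]
A \emph{program} of type $(\delta,F)$ has finitely many registers, initially $0$, and a finite list of instructions. Every vertex runs its own copy, starting from the first instruction and executing one instruction per step. Let $x$ be the vector of registers at a vertex, and $\bar x$ the sum of these vectors over its neighbors. There are two kinds of instructions.
\begin{itemize}
\item An \emph{assignment} simultaneously replaces some registers $x_i$ by $\sat(P_i(x,\bar x))$ and passes to a prescribed instruction. The $P_i$ are polynomials over $F$ of degree at most $\delta$.
\item A \emph{test} passes to one of two prescribed instructions, according to whether a given register holds $0$ or $1$.
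\end{itemize}
Tests are \emph{cheap}, and so are the assignments whose $P_i$ are affine and do not involve $\bar x$. The other instructions are \emph{costly}. A distinguished register $\out$ is changed by costly instructions only.

The program is \emph{synchronous} if a register holds $0$ or $1$ whenever it is tested and if, whenever some vertex executes a costly instruction, all vertices of all graphs execute that instruction at the same step.
\end{definition}

We omit $\sat$ when its argument is known to lie in $[0,1]$.

\begin{lemma}\label{lem:compile}
For every synchronous program of type $(\delta,F)$ and every integer $K\ge1$, there is a GNN of type $(\delta,F)$ with weights in $F$ that has the following property. If the $a$-th costly step of the program is step number $m$, then at some time $t\le a+m/K+1$, independent of $G$ and $v$, a fixed coordinate of $\xi^t(G,v)$ equals the content of $\out$ at $v$ after that step.

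The activation is $\relu$ if $\delta=1$, and $\sigma_\delta$ otherwise. For $\delta=K=1$ and a fixed number of registers, the number of nonzero weights is linear in the number of instructions.
\end{lemma}

\begin{proof}
The embedding is $(\eta,x)$, where $\eta$ is the indicator vector of the current instruction. Initially it is $e_1$. Let $\Psi_i(x,\bar x)$ be the embedding that results from executing instruction $i$. For a test of $x_r$ with targets $i_0$ and $i_1$, we take $\Psi_i=((1-x_r)e_{i_0}+x_re_{i_1},\,x)$. During a run, all coordinates of all the $\Psi_i$ lie in $[0,1]$. Hence the map
\begin{equation}\label{eq:step}
(\eta,x,\bar x)\longmapsto\sum_i\relu\big(\Psi_i(x,\bar x)+(\eta_i-1)\mathbf 1\big)
\end{equation}
executes the current instruction.

Define the map $\mathsf{cheap}$ by replacing $\Psi_i$ with $(e_i,x)$ in \eqref{eq:step} for every costly $i$. It executes the current instruction if that instruction is cheap, and waits otherwise. It does not depend on $\bar x$. Define $\mathsf{costly}$ symmetrically, and let
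\[
\comb=\mathsf{cheap}^K\circ\mathsf{costly}.
\]
This is a polynomial map over $F$ of degree at most $\delta$, followed by a ReLU network with weights in $F$. So it has type $(\delta,F)$.

If $\delta=1$, it is a ReLU network. With a fixed number of registers, each $\Psi_i$ has a bounded number of coordinates that are not identically zero. The others can be dropped from \eqref{eq:step}, which gives the bound on the number of weights. If $\delta\ge2$, the identity $\sigma_\delta(2x)-2^\delta\sigma_\delta(x)=(2-2^\delta)\relu(x)$ shows that one layer of $\sigma_\delta$ neurons with rational weights computes $\relu(x)$ and $\relu(x)^\delta$, and hence $x$ and $x^\delta$. This suffices, because the $\delta$-th powers of rational affine forms span the polynomials of degree at most $\delta$.

By synchrony, all vertices have performed the same number of steps after each iteration, so costly instructions receive the correct $\bar x$. A costly step and the $r$ cheap steps that follow it take at most $1+r/K$ iterations, and so does an initial run of $r$ cheap steps. Thus at most $a+m/K$ iterations precede the one that performs the $a$-th costly step. The cheap steps in that iteration do not change $\out$.
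\end{proof}

Our programs use three routines.

\medskip
\emph{Stacks.} As in \cite{ss}, a binary word $w_1\cdots w_r$ is stored as $x=\sum_i(2w_i+1)4^{-i}$. Then $\sat(4x)\in\{0,1\}$ tells whether the word is nonempty, and $\sat(4x-2)$ is its first bit. A bit $w$ is pushed by $x\gets(x+2w+1)/4$ and popped by $x\gets4x-2w-1$. So unary counters and Turing machines (with two stacks per tape) run at a cost of $O(1)$ cheap steps per operation. To preserve synchrony, we pad alternatives that depend on the vertex to equal length. We also run each Turing machine computation for a number of steps that does not depend on the vertex, letting it idle once it has finished.

\medskip
\emph{Multiplying by an integer.} Suppose a stack holds the bits $a_0,\dots,a_{m-1}$ of $a=\sum_ia_i2^i$. Start from $x'=0$ and execute $x'\gets(x'+a_ix)/2$ for $i=0,\dots,m-1$, using a test on $a_i$. This gives $x'=2^{-m}ax$ in $O(m)$ cheap steps.

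\medskip
\emph{Sending.} To send a register $x$, halve it $L-1$ times and execute $\out\gets\sat(\bar x)$. A vertex $v$ of degree at most $N=2^{L-1}$ obtains $\frac1N\sum_{w\in N(v)}x(w)$.

\medskip
The next lemma extracts the degree with the tent map, a familiar device in ReLU networks (see for instance \cite{aamand}).

\begin{lemma}\label{lem:read}
For each $L\ge2$ there is an injection $g:\{0,\dots,N\}\to\{0,1\}^L$ with the following property. A fixed synchronous routine of type $(1,\Q)$, given $L$ in unary at all vertices, puts $g(\min(\deg v,N))$ on a stack at each vertex $v$. It takes one costly step and $O(L)$ cheap steps.
\end{lemma}

\begin{proof}
Compute $u=1/N$ by repeated halving, and execute $x\gets\sat(\bar u)$. Now $x=k/N$, where $k=\min(\deg v,N)$. Set $S\gets0$ and repeat the following two assignments $L$ times:
\begin{align*}
(a,a')&\gets\big(\sat(x-\tfrac12),\ \sat(x-\tfrac12-u)\big),\\
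(S,x)&\gets\big(\tfrac14(S+2(a-a')+u),\ 2x-4a\big).
\end{align*}
Let $x_i$ be the value of $x$ after $i$ turns. Let $w_i=1$ if $x_i>1/2$, and $w_i=0$ otherwise. Then $x_{i+1}=2x_i$ if $w_i=0$, and $x_{i+1}=2-2x_i$ if $w_i=1$. Hence, for $i<L$, the number $x_i$ is a multiple of $2^iu$ in $[0,1]$. As $1/2$ is a multiple of $u$, the turn that starts from $x_i$ has $a-a'=uw_i$.

At the end, $S$ is therefore $u$ times the encoding of $g(k):=w_{L-1}\cdots w_0$. Doubling it $L-1$ times produces the required stack. The map $g$ is injective, because $x_{L-1}\in\{0,1\}$ equals $w_{L-1}$, and each $x_i$ is determined by $x_{i+1}$ and $w_i$.
\end{proof}

We use this $g$ in the construction of Section \ref{sec:code}. Consider an $n$-instance $(G,v),(G',v')$, and suppose that the parameters satisfy \eqref{eq:param} and
\begin{equation}\label{eq:enough}
N\ge n,\qquad p^B\ge3n^\kappa .
\end{equation}
Let $c_k$ be the number of neighbors of degree $k$ of $v$, minus the corresponding number for $v'$. Then $c\ne0$ and $\sum_k|c_k|\le2n\le2^L$. For graphs, $c$ has at most $n$ nonzero entries. For trees it has fewer than $3\sqrt n$, since positive integers with sum less than $n$ take fewer than $\sqrt{2n}$ distinct values. So $c$ is light.

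Suppose now that every vertex $w$ sends $\gamma\,\Phi_{\deg w}(y)$, where $\gamma>0$ does not depend on the vertex or the graph. Then
\begin{equation}\label{eq:diff}
\out(G,v)-\out(G',v')=\frac\gamma N\,\Phi^c(y).
\end{equation}
By Lemma \ref{lem:pack}, this is nonzero for some choice of the free $y_b$. If there are no free indices, one transmission separates all $n$-instances at once.

\begin{proof}[Proof of Theorem \ref{thm:relu}]
Let $\rho\in\{\tau+1,\tau+2\}$. We describe a program of type $(1,F)$ that runs in phases $j=1,2,\dots$. In phase $j$, let $L=2\rho j+1$, let $p$ be the least prime with $p\ge L$, and let $h$ be the least integer with $p^h\ge2^j$. Put
\[
\lambda=1,\qquad\Lambda=p,\qquad E=p-1,\qquad B=\rho h .
\]
Since $h\le j$, condition \eqref{eq:param} holds. Since $N=2^{2\rho j}$ and $p^B\ge2^{\rho j}$, condition \eqref{eq:enough} holds as soon as $2^{\rho j}\ge3n^\kappa$. We also have $p^h\le p2^j$, and $p\le2L$ by Bertrand's postulate. A phase has three parts.

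\medskip
\emph{Part 1.} Each vertex computes the parameters and obtains $g(k)$ by Lemma \ref{lem:read}, where $k$ is its degree truncated at $N$. It then computes the integers $a_b=f_k(z+b)$, for $b<B$, with a Turing machine. They are written with exactly $m=\Lambda^9$ bits each. All this takes $p^{O(1)}$ steps.

\medskip
\emph{Part 2.} Let $b=ih+r$ be an index that is not free. By \eqref{eq:y}, a register can be multiplied by $y_b$ through $\Lambda^r$ multiplications by $\theta_i$ if $i\ge1$, and through $\Lambda^{r+9}$ halvings if $i=0$. From a register $x$, we can thus compute $2^{-m}x$ and $2^{-m}a_by_bx$, and then their average $2^{-m-1}(1+a_by_b)x$, in $p^{h+O(1)}$ steps. Start from $x=1$ and do this $E$ times for each such $b$. The result is
\[
\prod_{b<(\tau+1)h}(1+a_by_b)^E
\]
times a power of $2$ that depends only on $j$.

\medskip
\emph{Part 3.} Go through all choices of the free $y_b\in\{0,\dots,E\}$. There is one (empty) choice if $\rho=\tau+1$, and there are $p^h$ choices if $\rho=\tau+2$. For each choice, compute the integer $\prod_{b\text{ free}}(1+a_by_b)^E$, padded to a length $p^{O(1)}$ that depends only on $j$. Apply the multiplication routine to this integer and a copy of $x$, and send the result. The message is $\gamma\,\Phi_k(y)$, with $\gamma>0$ depending only on $j$. Each choice takes $p^{O(1)}$ steps.

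\medskip
Phase $j$ takes $p^{h+O(1)}=O(2^jj^C)$ steps, for an absolute constant $C$. The same bound holds for the first $j$ phases together. The least $j$ with $2^{\rho j}\ge3n^\kappa$ satisfies $2^j=O(n^{\kappa/\rho})$, so this phase ends within $O(n^{\kappa/\rho}\log^Cn)$ steps. Now apply Lemma \ref{lem:compile} with $K=1$. By \eqref{eq:diff} and Lemma \ref{lem:pack}, we obtain the bound on $J(n)$ for $\rho=\tau+1$ and the bound on $I(n)$ for $\rho=\tau+2$. Running the two GNNs side by side gives both.

Finally, the programs can start by writing $\tau$ on a stack and then treat it as data. Apart from this, they depend on $\tau$ only through the instructions $x\gets\theta_ix$ and a chain of tests that selects one of them. They therefore have $O(\tau+1)$ instructions and an absolute number of registers. Lemma \ref{lem:compile} gives the bound on the number of weights.
\end{proof}

\begin{remark}
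Theorem \ref{thm:relu} holds for every continuous, non-affine, piecewise linear activation $\sigma$ with finitely many breakpoints and coefficients in $F$. Let $\beta$ be the last breakpoint and let $\eta>0$ be a small rational. The function $\sigma(x+\eta)-\sigma(x)$ is affine and nonconstant on $[\beta-\eta,\beta]$, and constant on $[\beta,\infty)$. After affine changes of its argument and value, it gives $\sat$ on $[0,\infty)$, and $\relu$ on any bounded interval. This is all the network needs, since its only unbounded inputs occur in expressions $\sat(\bar x_i)$ with $\bar x_i\ge0$.
\end{remark}

\begin{proof}[Proof of Theorem \ref{thm:delta}]
Fix an integer $h\ge4$, and let $B=(\tau+1)h$, so that there are no free indices. Let $q=2\delta B$. Implied constants in this proof may depend on $h$, $\tau$ and $\delta$. For $j\ge4$, phase $j$ has the parameters
\[
\Lambda=\delta^j,\qquad E=\delta^{j-1},\qquad\lambda=j-2,\qquad L=q\lambda .
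\]
Let $p$ be a prime with $E/2\le p\le E$, so that $p\ge\delta^{j-2}\ge2^\lambda$. This prime is used only in the analysis. For large $j$, condition \eqref{eq:param} holds, and $N\ge\Lambda^{2B}$ because $\delta>\log_2\delta$. For such $j$, condition \eqref{eq:enough} follows from $\delta^{(j-2)B}\ge3n^\kappa$. Both conditions therefore hold for all $j\ge j^*$, where $j^*\ge h$ is an integer with
\[
j^*=\frac{\kappa\log_\delta n}{(\tau+1)h}+O(1).
\]
Given $j$ in unary, phase $j$ has four parts.

\medskip
\emph{Part 1.} Obtain $g(k)$ by Lemma \ref{lem:read}. Let $f_{k,0},\dots,f_{k,q-1}$ be the coefficients of $f_k$. Using the multiplication routine, place the numbers $2^{-\lambda}f_{k,i}$ and $2^{-\lambda}$ in $q+1$ registers. This takes one costly step and $O(j)$ cheap steps.

\medskip
\emph{Part 2.} Run $h+8$ loops of $j$ turns each. In each turn, one costly instruction raises a set of registers, which depends only on the loop, to the power $\delta$. A register that takes part in $r$ of the loops is raised to the power $\Lambda^r$. Starting from copies of $1/2,\theta_1,\dots,\theta_\tau$, we obtain in this way $\zeta=1/z=2^{-\Lambda^5}$ and all the numbers $y_b$ of \eqref{eq:y}. The one that needs the most loops is $y_{h-1}=2^{-\Lambda^{h+8}}$.

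\medskip
\emph{Part 3.} We have
\[
2^{-\lambda}\zeta^{q-1}\big(1+f_k(z+b)y_b\big)
=2^{-\lambda}\zeta^{q-1}+y_b\sum_{i=0}^{q-1}\big(2^{-\lambda}f_{k,i}\big)(1+b\zeta)^i\zeta^{q-1-i}.
\]
The product of the right-hand sides over $b<B$ is a polynomial in the registers filled so far. It has nonnegative integer coefficients and does not depend on $j$. Divided by the sum of its coefficients, it is a convex combination of monomials. So it can be evaluated in $O(1)$ steps without leaving $[0,1]$.

\medskip
\emph{Part 4.} Raise the result to the power $E=\delta^{j-1}$ in $j-1$ costly steps. This gives $\gamma\,\Phi_k(y)$, with $\gamma>0$ depending only on $j$. Send it.

\medskip
By \eqref{eq:diff} and Lemma \ref{lem:pack}, this transmission separates all $n$-instances if $j\ge j^*$. After the phase we replace $j$ by $hj$, in $O(j)$ cheap steps. In total, phase $j$ has $(h+9)j+O(1)$ costly steps, and at most $Kj$ steps for some constant $K$. We apply Lemma \ref{lem:compile} with this $K$. Phase $j$ then contributes at most $(h+10)j+O(1)$ to the time bound of that lemma.

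It remains to reach a phase close to $j^*$ without wasting time. For each $\nu\in\{h,\dots,h^2\}$, take a copy of the program that runs the phases $\nu,\nu h,\nu h^2,\dots$, and run the resulting GNNs side by side. Choose $i\ge0$ with $h^{i+1}\le j^*<h^{i+2}$, and let $\nu=\lceil j^*/h^i\rceil$. Then $j=\nu h^i$ satisfies $j^*\le j\le(1+1/h)j^*$. The indices of the phases of copy $\nu$, up to and including $j$, add up to at most $jh/(h-1)$. Therefore
\[
J(n)\le(h+10)\frac{h+1}{h-1}\,j^*+O(\log j^*)
=\frac{(h+10)(h+1)}{h(h-1)}\cdot\frac{\kappa\log_\delta n}{\tau+1}+O(\log\log n).
\]
Taking $h$ large enough that $\frac{(h+10)(h+1)}{h(h-1)}<1+\varepsilon$ completes the proof.
\end{proof}

\end{document}
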